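\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lyap}{\mathcal{W}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill\rule{1.5ex}{1.5ex}}

\begin{document}
\begin{frontmatter}

\title{A short stability proof for integral action of port-Hamiltonian
systems with bounded unknown damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferguson, Donaire, Ortega and Middleton showed that integral action can
preserve a stable equilibrium of a port-Hamiltonian system under a constant
matched disturbance when only an upper bound on the actuated damping is
known. Stability is asymptotic under a detectability condition, and global if
the Hamiltonian is also radially unbounded. This note proves their theorem in
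full from the power balance of the plant and one completed square, with no
closed-loop damping matrix and no Schur complements. A linear example shows
that the constant $3$ in their damping bound cannot be increased if the other
gains are left free.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Passivity-based control commonly delivers a port-Hamiltonian (pH) system
whose energy is least at the desired operating point \citep{Ortega2004}. A
constant disturbance can displace that point, and integral action is the
usual remedy. Integral controllers that retain the pH structure have been
constructed by \cite{Donaire2009}, \cite{Ortega2012} and
\cite{Ferguson2017a,Ferguson2017b}.

These controllers generally contain the damping matrix of the plant, which is
seldom known accurately. \cite{Ferguson2018} removed this dependence for
matched disturbances, at the cost of requiring one gain to dominate a third
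of the damping on the actuated states. Their proof assembles a non-symmetric
closed-loop damping matrix and determines its sign through a splitting and
two Schur complements.

The present note proves the same theorem by a direct calculation. The
controller and the Lyapunov function are those of \cite{Ferguson2018}. The
simplification is to keep the plant damping whole, so that the power it
dissipates and every cross term it creates fit into a single square. The
remainder left by that square is exactly the assumed damping bound. A
separate example, on which the proof does not rely, shows that no fraction
smaller than a third works for all plants and gains.

\noindent {\bf Notation.} Gradients are column vectors, and a subscript on
$\nabla$ indicates a partial gradient. Matrix inequalities are between
symmetric matrices. For any symmetric $K$ we write $\norm{v}_K^2=v^\top Kv$.
Dependence on the state is usually suppressed.

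\section{Problem formulation}

The plant has state $x=\col(x_a,x_u)\in\mathbb{R}^n$, with actuated part
$x_a\in\mathbb{R}^m$, and dynamics
\begin{equation}\label{plant}
\begin{split}
\dot x&=[J(x)-R(x)]\nabla\Ham+G(u-d)\\
y&=G^\top\nabla\Ham=\nabla_{x_a}\Ham .
\end{split}
\end{equation}
Here $G=[\,I_m\;\;0\,]^\top$, $J=-J^\top$, $R=R^\top\ge0$, and the
disturbance $d\in\mathbb{R}^m$ is constant. The maps $J$, $R$ and
$\nabla\Ham$ are locally Lipschitz. Subscripts $a$ and $u$ select blocks; for
instance, $R_{aa}=G^\top RG$. Because $J$ is skew-symmetric, the plant obeys
the power balance
\begin{equation}\label{power}
\dot\Ham=-\norm{\nabla\Ham}_R^2+y^\top(u-d).
\end{equation}

The operating point $x^\star$ is a local minimum of $\Ham$ and an isolated
equilibrium of \eqref{plant} with $u=d=0$. The minimum is then strict, since
a nearby point of equal energy would be another local minimum, and hence
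another equilibrium.

An output of a system with a given equilibrium is \emph{detectable} if every
solution along which it vanishes for all $t\ge0$ converges to that
equilibrium. It is \emph{locally detectable} if this holds for those
solutions that stay in some fixed neighbourhood of the equilibrium.

\textbf{Problem statement:} Given only an upper bound on $R_{aa}$, show that
the controller \eqref{ctrl} below produces, for every $d$, a stable
equilibrium with $x=x^\star$, and that detectability makes this equilibrium
asymptotically stable.

\section{Previous work}

For known $R$, \citet[Proposition~2]{Ferguson2017b} proved stability of a
related controller by differentiating a shifted energy and completing
squares. That controller uses $R_{aa}$ and $R_{au}$ to remove the cross terms
due to damping. For unknown $R$, \cite{Ferguson2018} introduced
\begin{equation}\label{ctrl}
\begin{split}
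u&=-(J_{aa}+D_1+D_2+D_3)y\\
&\qquad-(D_1+D_3)K_i(x_a-x_c)\\
\dot x_c&=-(D_2+D_3)y+J_{au}\nabla_{x_u}\Ham,
\end{split}
\end{equation}
with $x_c\in\mathbb{R}^m$ and constant gains $K_i,D_1,D_2,D_3>0$ (they write
$D_{c_j}$ for $D_j$). The cross terms now remain. To handle them, those
authors write the closed loop with a $3\times3$ block damping matrix, split
it into two summands and symmetrise the first. They then take its Schur
complement with respect to $R_{aa}+D_3$. This leaves the block
\[
R_{uu}-R_{au}^\top(R_{aa}+D_3)^{-1}R_{au},
\]
whose sign is found by a second Schur complement argument. Theirs is the only
earlier proof of the theorem known to us. Robustness to unknown friction is
also reported by \cite{Ferguson2020}, of which we have seen only the
abstract.

Like the original proof, ours uses the theorems of Lyapunov and LaSalle
\citep[Sections~4.1 and~4.2]{Khalil2002}. For a locally Lipschitz autonomous
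system on a Euclidean space and a $C^1$ function $V$ with $\dot V\le0$, they
give the following.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item\label{L1} An equilibrium that is a strict local minimum of $V$ is
stable.
\item\label{L2} If a solution is bounded in forward time, its positive limit
set is nonempty, compact and invariant, and $\dot V=0$ on that set.
\end{enumerate}
No result on integral action is assumed.

\section{Main result}

The controller state $x_c$ is first replaced by
\begin{equation}\label{zdef}
z=K_i(x_a-x_c)+(D_1+D_3)^{-1}d .
\end{equation}
The map $(x,x_c)\mapsto(x,z)$ is affine and invertible, so it does not affect
stability.

\begin{prop}\label{PropLoop}
The interconnection of \eqref{plant} and \eqref{ctrl} satisfies
\begin{align}
u-d&=-(J_{aa}+D_2)y-(D_1+D_3)(y+z)\label{ueq}\\
K_i^{-1}\dot z&=-G^\top R\nabla\Ham-D_1(y+z)-D_3z,\label{zeq}
\end{align}
and has an equilibrium at $(x,z)=(x^\star,0)$.
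\end{prop}

\begin{pf}
Equation \eqref{ueq} is the control law with \eqref{zdef} inserted. In
$K_i^{-1}\dot z=\dot x_a-\dot x_c$ the terms in $J_{au}$ cancel, leaving
\[
-G^\top R\nabla\Ham+(J_{aa}+D_2+D_3)y+(u-d),
\]
and \eqref{ueq} turns this into \eqref{zeq}. At $(x^\star,0)$ the vectors
$\nabla\Ham$, $y$ and $z$ vanish, and therefore so do $\dot x$ and $\dot z$.
\done
\end{pf}

The gains are tied to the plant by one condition.

\begin{assum}\label{AssBound}
$R_{aa}(x)\le3D_3$ for all $x$.
\end{assum}

The next statement is Proposition~3 of \cite{Ferguson2018}, where the bound
is assumed to be strict.

\begin{prop}\label{PropMain}
Let Assumption~\ref{AssBound} hold. For every $d$, the closed loop
\eqref{plant}, \eqref{ctrl} has these properties.
\begin{enumerate}[label=(\roman*)]
\item\label{c1} The equilibrium $(x^\star,0)$ is stable.
\item\label{c2} It is asymptotically stable if $y_d=\col(y,z)$ is locally
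detectable.
\item\label{c3} If $\Ham$ is radially unbounded, every solution is bounded in
forward time. If $y_d$ is also detectable, the equilibrium is globally
asymptotically stable.
\end{enumerate}
\end{prop}

\begin{pf}
Set
\[
\Lyap=\Ham+\tfrac12\norm{z}^2_{K_i^{-1}},\qquad P=R+GD_3G^\top\ge0 .
\]
Insert \eqref{ueq} in the power balance \eqref{power} and add $z^\top$ times
\eqref{zeq}. Since $y^\top J_{aa}y=0$ and $G^\top G=I_m$,
\begin{equation}\label{sum}
\begin{split}
-\dot\Lyap&=(\nabla\Ham+Gz)^\top P\,\nabla\Ham+\norm{z}_{D_3}^2\\
&\qquad+\norm{y+z}_{D_1}^2+\norm{y}_{D_2}^2 .
\end{split}
\end{equation}
The first term is
$\norm{\nabla\Ham+\frac12Gz}_P^2-\frac14\norm{Gz}_P^2$, and
$G^\top PG=R_{aa}+D_3$. Hence
\begin{equation}\label{key}
\begin{split}
-\dot\Lyap&=\norm{\nabla\Ham+\tfrac12Gz}_P^2
+\tfrac14\norm{z}_{3D_3-R_{aa}}^2\\
&\qquad+\norm{y+z}_{D_1}^2+\norm{y}_{D_2}^2 .
\end{split}
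\end{equation}
All four terms are nonnegative, and the last two vanish together only when
$y_d=0$. As $\Lyap$ has a strict local minimum at $(x^\star,0)$, \ref{L1}
gives \ref{c1}.

The rest is the standard invariance argument. By \ref{L2}, $y_d=0$ on the
limit set $\Omega$ of any bounded solution. If $y_d$ is detectable, the
solutions in $\Omega$ tend to $(x^\star,0)$, so this point lies in the closed
set $\Omega$. The original solution thus comes arbitrarily close to a stable
equilibrium, and so converges to it. For \ref{c2}, stability keeps the
solutions that start near $(x^\star,0)$, and their limit sets, in a closed
ball on which local detectability applies. For \ref{c3}, all solutions are
bounded because $\Lyap$ is radially unbounded and nonincreasing.
\done
\end{pf}

Expressing dissipated power as a square is a classical device
\citep{Hill1976}, and a Schur complement is itself a way of completing one.
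What shortens the proof is the choice of variable. A square completed in $y$
alone, as in the original argument, needs the inverse of $R_{aa}+D_3$ and
leaves a form in $\nabla_{x_u}\Ham$ to be examined. A square completed in the
whole of $\nabla\Ham$ needs only the shift $\frac12Gz$, whatever $R$ may be.

The pH form of the closed loop was not used, but it follows from the same
equations. In the coordinates $w=\col(x,x_a-x_c)$ one has
$\nabla_w\Lyap=\col(\nabla\Ham,z)$. By \eqref{plant}, \eqref{ueq} and
\eqref{zeq}, $\dot w$ is linear in this vector, say
$\dot w=F(x)\nabla_w\Lyap$. The algebra leading to \eqref{key} holds with any
vector in place of $\nabla_w\Lyap$, so $F+F^\top\le0$ under
Assumption~\ref{AssBound}.

Detectability can be checked on the plant alone. This is Corollary~4 of
\cite{Ferguson2018}, whose argument is included for completeness.

\begin{cor}
Let Assumption~\ref{AssBound} hold. If $y$ is locally detectable for
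\eqref{plant} with $u=d=0$, then $(x^\star,0)$ is asymptotically stable in
closed loop for every $d$. It is globally asymptotically stable if $y$ is
detectable and $\Ham$ is radially unbounded.
\end{cor}

\begin{pf}
Along a solution with $y_d\equiv0$ we have $z\equiv0$ and, by \eqref{ueq},
$u\equiv d$. So $x$ is a solution of the unforced plant with $y\equiv0$.
Thus $y_d$ inherits (local) detectability from $y$, and
Proposition~\ref{PropMain} applies.
\done
\end{pf}

\section{Two-input linear system}

The first square in \eqref{key} vanishes when $\nabla\Ham=-\frac12Gz$, which
suggests where stability may fail without Assumption~\ref{AssBound}. In the
following example, one channel generates energy in this way and a second
passes energy from the controller to the plant.

\begin{prop}
For each $\kappa>3$ there are a linear plant \eqref{plant}, with positive
definite quadratic $\Ham$ and detectable $y$, and gains $K_i,D_1,D_2,D_3>0$
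with $R_{aa}<\kappa D_3$, for which the closed loop is unstable.
\end{prop}

\begin{pf}
Write $\kappa=3+3\delta$. Take $n=m=2$, $J=0$, $R=\diag(\kappa,0)$ and
$\Ham=\frac12\norm{x}_Q^2$, with $Q>0$ chosen below. The output $y=Qx$ is
detectable. Let
\begin{gather*}
D_1=\diag(0,1/\delta)+\varepsilon I_2,\qquad D_2=\varepsilon I_2,\\
D_3=\diag(1,0)+\varepsilon I_2 .
\end{gather*}
For $\varepsilon>0$ these gains are positive definite and
$R_{aa}<\kappa D_3$. By \eqref{ueq} and \eqref{zeq}, the closed loop is
linear in $(x,z)$, with coefficients continuous in $\varepsilon$. At
$\varepsilon=0$ it reads
\begin{equation}\label{lin}
\begin{split}
\dot x&=-\col\big((\kappa+1)y_1+z_1,\;(y_2+z_2)/\delta\big)\\
K_i^{-1}\dot z&=-\col\big(\kappa y_1+z_1,\;(y_2+z_2)/\delta\big).
\end{split}
\end{equation}
At $\bar y=\col(-1,2+4\delta)$ and $\bar z=\col(2,-2-5\delta)$, the two
right-hand sides equal
\[
a=\col(2+3\delta,1),\qquad b=\col(1+3\delta,1),
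\]
and $a^\top\bar y=b^\top\bar z=\delta>0$. Following the BFGS update formula
\citep{Nocedal2006}, choose
\[
Q=I_2-\frac{aa^\top}{a^\top a}+\frac{\bar y\bar y^\top}{\delta},\quad
K_i=I_2-\frac{bb^\top}{b^\top b}+\frac{\bar z\bar z^\top}{\delta}.
\]
Each is an orthogonal projection plus a semi-definite term that is positive
on the kernel of the projection, so $Q,K_i>0$. Moreover $Qa=\bar y$ and
$K_ib=\bar z$. Hence $(x,z)=e^t(a,\bar z)$ solves \eqref{lin}, which
therefore has the eigenvalue $1$. By continuity, an eigenvalue with positive
real part persists for small $\varepsilon>0$.
\done
\end{pf}

Appending a decoupled state $\dot x_u=-x_u$ gives an example with $n>m$. The
example does not make Assumption~\ref{AssBound} necessary for every
particular plant and choice of gains.

\section{Conclusion}

Under the bound $R_{aa}\le3D_3$, the stability theorem of
\cite{Ferguson2018} has been reduced to the identity \eqref{key}, which
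follows from the power balance by completing one square. The asymptotic and
global statements then hold under the same detectability and growth
conditions as in the original. The constant $3$ left by the square is the
largest one valid for all plants and all positive definite gains.

\begin{thebibliography}{10}

\bibitem[{Donaire and Junco(2009)}]{Donaire2009}
Donaire, A. and Junco, S. (2009).
On the addition of integral action to port-controlled Hamiltonian systems.
\emph{Automatica}, 45(8), 1910--1916.

\bibitem[{Ferguson et~al.(2017a)}]{Ferguson2017a}
Ferguson, J., Donaire, A., Ortega, R., and Middleton, R.H. (2017a).
Matched disturbance rejection for energy-shaping controlled underactuated
mechanical systems. arXiv:1708.09562.

\bibitem[{Ferguson et~al.(2017b)}]{Ferguson2017b}
Ferguson, J., Donaire, A., Ortega, R., and Middleton, R.H. (2017b).
New results on disturbance rejection for energy-shaping controlled
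port-Hamiltonian systems. arXiv:1710.06070.

\bibitem[{Ferguson et~al.(2018)}]{Ferguson2018}
Ferguson, J., Donaire, A., Ortega, R., and Middleton, R.H. (2018).
Robust integral action of port-Hamiltonian systems. arXiv:1801.06279.

\bibitem[{Ferguson et~al.(2020)}]{Ferguson2020}
Ferguson, J., Donaire, A., Ortega, R., and Middleton, R.H. (2020).
Matched disturbance rejection for a class of nonlinear systems.
\emph{IEEE Transactions on Automatic Control}, 65(4), 1710--1715.

\bibitem[{Hill and Moylan(1976)}]{Hill1976}
Hill, D. and Moylan, P. (1976).
The stability of nonlinear dissipative systems.
\emph{IEEE Transactions on Automatic Control}, 21(5), 708--711.

\bibitem[{Khalil(2002)}]{Khalil2002}
Khalil, H.K. (2002).
\emph{Nonlinear Systems}, 3rd edition. Prentice Hall.

\bibitem[{Nocedal and Wright(2006)}]{Nocedal2006}
Nocedal, J. and Wright, S.J. (2006).
\emph{Numerical Optimization}, 2nd edition. Springer.

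\bibitem[{Ortega and Garc\'ia-Canseco(2004)}]{Ortega2004}
Ortega, R. and Garc\'ia-Canseco, E. (2004).
Interconnection and damping assignment passivity-based control: A survey.
\emph{European Journal of Control}, 10(5), 432--450.

\bibitem[{Ortega and Romero(2012)}]{Ortega2012}
Ortega, R. and Romero, J.G. (2012).
Robust integral control of port-Hamiltonian systems: The case of non-passive
outputs with unmatched disturbances.
\emph{Systems \& Control Letters}, 61(1), 11--17.

\end{thebibliography}

\end{document}
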